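# Quadratic Lower Bounds for Differentiable Divergences Between Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The soft-DTW divergence and its sharp variant correct the bias of soft-DTW by subtracting the cost of aligning each series with itself. For series of lengths $m\ge n$, this raises the running time from $O(mn)$ to $O(m^2)$. The correction looks easy, since its unsmoothed counterpart is identically zero. We show that, with the squared Euclidean cost and at any fixed temperature, it is as hard as the general problem: up to an exponentially small error, soft-DTW between any two series is a linear combination of four self terms. Under the Orthogonal Vectors Hypothesis, approximating either divergence within additive error $1$ therefore takes time $m^{2-o(1)}$, even for scalar series of bounded mean square and $n=1$. Unconditionally, an algorithm that only sees the cost matrices must read $\Omega(m^2/\log^2 m)$ entries. The cause is that a series need not align with itself: we construct three-valued series whose self-alignments stray a linear distance from the diagonal.

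## 1 Introduction

Dynamic time warping (DTW) compares two time series through their cheapest monotone alignment (Sakoe and Chiba, 1978). Soft-DTW takes a soft minimum over all alignments, which makes it differentiable (Cuturi and Blondel, 2017). Both take $O(mn)$ operations for lengths $m$ and $n$, and for DTW this is conditionally optimal (Abboud et al., 2015; Bringmann and Künnemann, 2015). To remove the bias caused by smoothing, Blondel et al. (2021) subtract two *self terms*, each comparing one series with itself. The resulting soft-DTW and sharp divergences take $O(\max\{m,n\}^2)$ operations. Cho and Jang (2026) recently showed that, contrary to a conjecture of Blondel et al., both can be negative under the squared Euclidean cost.

In this paper, we ask whether the divergences can be computed as fast as soft-DTW itself. When a long prediction is fitted to a short target, the self term of the prediction dominates every gradient step. There is reason to hope for a shortcut. The DTW of a series with itself is zero, and the diagonal is always an optimal self-alignment, so a band around the diagonal might seem to suffice.

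We show that the running time given by Blondel et al. is essentially optimal. We first construct series for which every narrow band misses almost all of the weight. We then use this effect to make a self-alignment simulate an alignment of two arbitrary series. This gives a quadratic lower bound for both divergences, and for the gradient of the soft-DTW divergence, even when the target is a single point. To our knowledge, no superlinear lower bound was known for the self terms.

We fix notation in §2 and state our results in §3. Appendix A contains the constructions and Appendix B the proofs.

## 2 Background

### 2.1 Soft-DTW and its divergences

A series $X=(x_1,\dots,x_m)$ has entries in $\mathbb R^d$. We write $|X|=m$ and $\|X\|^2=\sum_i\|x_i\|^2$, and call $\|X\|^2/m$ its mean square. Juxtaposition denotes concatenation.

An *alignment* $\pi$ of $X$ with $Y=(y_1,\dots,y_n)$ is a path of cells from $(1,1)$ to $(m,n)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. Rows are indexed by $X$ and columns by $Y$. Its cost is
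$$\mathrm{cost}(\pi)=\sum_{(i,j)\in\pi}\|x_i-y_j\|^2 ,$$
and $\mathrm{dtw}(X,Y)$ is the least cost. Blondel et al. include a factor $1/2$, which only rescales the temperature and the values.

The *weight* of $\pi$ is $e^{-\beta\,\mathrm{cost}(\pi)}$. The total weight $K_\beta(X,Y)$ of all alignments is the global alignment kernel (Cuturi et al., 2007). At temperature $\gamma=1/\beta$,
$$\mathrm{sdtw}(X,Y)=-\gamma\log K_\beta(X,Y),\qquad \mathrm{sharp}(X,Y)=-\partial_\beta\log K_\beta(X,Y).$$
The second quantity is the expected cost under the Gibbs distribution, which draws alignments in proportion to their weights.

Throughout, $f$ denotes either of these two functions. The corresponding divergence is
$$f(X,Y)-\tfrac12 f(X,X)-\tfrac12 f(Y,Y).$$
It is written $D(X,Y)$ for $f=\mathrm{sdtw}$ and $S(X,Y)$ for $f=\mathrm{sharp}$. Let $\mathbf 0$ be the series consisting of the single point $0$. Then
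$$D(X,\mathbf 0)=\|X\|^2-\tfrac12\mathrm{sdtw}(X,X),\qquad S(X,\mathbf 0)=\|X\|^2-\tfrac12\mathrm{sharp}(X,X).\tag{1}$$

The temperature $\gamma>0$ is arbitrary but fixed, and all constants may depend on it.

### 2.2 Computational models

Running times refer to a word RAM with words of logarithmic size. Randomized algorithms must succeed with probability $2/3$. One of our results uses the following assumption, which follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Orthogonal Vectors Hypothesis (OVH).** For every $\varepsilon>0$ there is $c$ such that no randomized algorithm decides in time $O(N^{2-\varepsilon})$ whether two lists of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair, one vector from each list.

In the *cost-query model*, an algorithm is given the length of $X$ and the norms $\|x_i\|$. It may adaptively query the costs $\|x_i-x_j\|^2$, and all other computation is free.

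## 3 New lower bounds

We begin with an example that defeats banded computation. We then give the reduction and derive the two lower bounds. Table 1 summarizes them.

*Table 1: Approximating a self term of length $m$ within additive error $1$, in the worst case.*

| | DTW | Soft-DTW and sharp soft-DTW |
|---|---|---|
| Upper bound | The value is $0$ | $O(m^2)$ operations |
| Time lower bound, $d=1$ | None | $m^{2-o(1)}$ under OVH |
| Query lower bound, any $d$ | None | $\Omega(m^2/\log^2 m)$ |

**Limitations of banded computation.** A standard speed-up keeps only the alignments whose cells satisfy $|i-j|\le w$ (Sakoe and Chiba, 1978; Cuturi, 2011). Let $K^w_\beta$ be their total weight.

> **Proposition 1** (A series need not align with itself). There are $\sigma,\delta>0$ and arbitrarily long series $X$ with entries in $\{0,\sigma,-\sigma\}$ such that, with $m=|X|$ and $\beta=1/\gamma$,
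> $$K_\beta^{\delta m}(X,X)\le e^{-\delta m}K_\beta(X,X).$$

The proof is in Appendix B.1. A random self-alignment of $X$ leaves the band of half-width $\delta m$ with probability at least $1-e^{-\delta m}$. Any band of width $o(m)$ thus gives an error $\Omega(m)$ in $\mathrm{sdtw}(X,X)$.

The series is $ABAB\cdots AB$, where $A$ alternates between $\pm\sigma$ and $B$ is constant. For suitable lengths, $D(A,B)$ is negative and proportional to the length. Aligning each block with the next one then outweighs aligning each block with itself.

**Reduction to self terms.** Once the alignment has moved off the diagonal, we can place any pair of series in its way.

> **Proposition 2** (Self terms are as hard as cross terms). Let $N,R\ge1$ be integers. Let $P$ and $Q$ be series in $\mathbb R^d$ of length at most $N$, with entries of norm at most $R$. There are series $X_1,\dots,X_4$, of length $\Theta(NR^2)$ and mean square $O(1)$, such that for both choices of $f$,
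> $$\Big|f(P,Q)-\tfrac12\big[f(X_1,X_1)-f(X_2,X_2)-f(X_3,X_3)+f(X_4,X_4)\big]\Big|\le e^{-N}.$$
> Each $X_i$ is a concatenation of copies of $P$, copies of $Q$, and points on the first coordinate axis. These points and the layout depend only on $\gamma$, $N$ and $R$. The series can be written down in time linear in their size.

The proof is in Appendix B.2. We repeat the blocks $B,P,A,Q$ periodically, with a large separator between consecutive blocks. The dominant self-alignments are shifted by half a period. Adding one period therefore multiplies the kernel by $K_\beta(A,B)^2K_\beta(P,Q)^2$, up to a negligible error. The proposition is unconditional, and for bounded $R$ it increases the length only by a constant factor.

**Running time.** Our main result combines this reduction with an encoding of Orthogonal Vectors in which $R$ is small.

> **Proposition 3** (Quadratic time is necessary). Assume OVH, and fix $0\le\alpha<1/2$ and $\varepsilon>0$. No randomized algorithm running in time $O(m^{2-2\alpha-\varepsilon})$ on scalar series $X$ of length $m$ approximates any one of the following:
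>
> 1. $D(X,\mathbf 0)$, within additive error $m^\alpha$;
> 2. $S(X,\mathbf 0)$, within additive error $m^\alpha$;
> 3. $\nabla_XD(X,\mathbf 0)$, within Euclidean error $m^{\alpha-1/2}$.
>
> This holds even if the entries of $X$ are rationals of $O(\log m)$ bits and its mean square is at most a constant depending only on $\gamma$.

The proof is in Appendix B.3. With $\alpha=0$, it rules out time $O(m^{2-\varepsilon}\phi(n))$ for every function $\phi$, and in particular $O(mn)$. By comparison, $\mathrm{sdtw}(X,\mathbf 0)=\|X\|^2$ takes linear time. The bound on the mean square shows that the temperature is not negligible on the scale of the data.

**Cost queries.** Many heuristics, such as pruning and adaptive bands, choose which cells to evaluate from the costs already seen. For these we need no hypothesis.

> **Proposition 4** (Nearly quadratically many costs must be read). Suppose a randomized cost-query algorithm approximates $D(X,\mathbf 0)$, or $S(X,\mathbf 0)$, within additive error $1$ for all series of length at most $m$ and of any dimension. Then it makes $\Omega(m^2/\log^2m)$ queries in the worst case.

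The proof is in Appendix B.4.

**Comparison with earlier work.** The lower bounds of Abboud et al. (2015) and Bringmann and Künnemann (2015) concern two different series. They are consistent with an $O(mn)$ algorithm for the divergences. Moreover, DTW is easy when its value is small (Kuszmaul, 2019; see Boneh et al., 2026, for a matching lower bound), and for a self term that value is zero. We borrow three devices from the 2015 papers and from Backurs and Indyk (2015): large separators, a dummy that caps the cost of a pair of vectors, and sliding one list along a repeated list.

Chao et al. (2026) prove lower bounds for soft-DTW subsequence indexing. They scale the input until the cost gap exceeds the entropy of all alignments. For series of length $N$, this would require $R^2$ of order at least $N$, and Proposition 2 would then give nothing. We instead build instances with few near-optimal alignments, so that a polylogarithmic $R$ suffices.

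The negativity of $D$, on which our reduction depends, is due to Cho and Jang (2026), who study its consequences for optimization and learning. We need negativity proportional to the length, and we give a direct proof of that form in Lemma 1.

## 4 Conclusion

Under the squared Euclidean cost, the self terms that debias soft-DTW are as hard to compute as soft-DTW between arbitrary series. Assuming OVH, the exponent in the $O(\max\{m,n\}^2)$ running time of both divergences cannot be lowered, even if one series is a single point.

These are worst-case asymptotic results, and their constants are large. The series of Proposition 1 are uniformly bounded, but those of Propositions 2–4 contain a constant number of spikes of height $\Theta(\sqrt m)$. Our argument gives no bound for costs under which $D$ is non-negative, such as the scalar absolute value.

# Appendix

## A Constructions

We drop the subscript of $K_\beta$ and identify a scalar $t$ with the point $te_1\in\mathbb R^d$.

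**Counting alignments.** If $a,b\in(0,1)$ and $a+b+ab\le1$, then
$$K(X,Y)\le\#\{\text{alignments}\}\le a^{1-|X|}\,b^{1-|Y|}.\tag{2}$$
Indeed, consider a walk from $(1,1)$ that takes the three steps with probabilities $a$, $b$ and $ab$, and otherwise stops. It follows each alignment with probability $a^{|X|-1}b^{|Y|-1}$, and these events are disjoint. In particular, $K(X,Y)\le3^{|X|+|Y|}$.

**Separators.** We will join non-empty blocks by single entries of value $\Lambda$, called *separators*. A cell is an *anchor* if both of its positions are separators, and *mixed* if exactly one is. The horizontal and vertical neighbours of an anchor are mixed. So a path that goes from one anchor to the next without a mixed cell makes a diagonal step, aligns the two following blocks, and makes another diagonal step.

### A.1 A pair with a linearly negative divergence

> **Lemma 1.** There are a rational $\sigma>0$, integers $n_1,n_2\ge1$, a constant $g>0$ and an interval $J=[1/\gamma,1/\gamma+\eta]$, $\eta>0$, with the following property. Let $A=(\sigma,-\sigma,\sigma,\dots)$ have length $tn_1+1$, let $B=(0,\dots,0)$ have length $tn_2+1$, and put $M=|A|+|B|$. For all sufficiently large $t$ and all $\beta\in J$,
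> $$K(A,B)^2\ge e^{gM}K(A,A)K(B,B).$$

*Proof.* Put $a=9/20$, $b=\sqrt2-1$, $h=1.07945$ and $s_0=0.95183$. Choose $\sigma$ and $\eta$ so that $s=e^{-\beta\sigma^2}$ lies in $[s_0,\,0.95185]$ for all $\beta\in J$. Then $w=s^4<0.82087$, and direct calculation gives
$$2b+b^2=1,\qquad a^2+2awh<1,\qquad a^2w+2a/h<1,\qquad s_0(a+b+ab)>1.$$

The first relation and (2) give $K(B,B)\le b^{-2tn_2}$.

A cell $(i,j)$ of $A\times A$ has weight $1$ if $i-j$ is even, and $w$ otherwise. Define a walk as follows. From an even cell, it steps diagonally with probability $a^2$ and takes each other step with probability $awh$. From an odd cell, these probabilities are $a^2w$ and $a/h$. By the second and third relations they sum to less than $1$, and otherwise the walk stops. The factors $h$ cancel along an alignment, so the walk follows it with probability $a^{2tn_1}$ times its weight. Hence $K(A,A)\le a^{-2tn_1}$.

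Every cell of $A\times B$ has weight $s\ge s_0$. Let $W(i,j)$ be the sum of $s_0^{\#\text{steps}}$ over paths from $(0,0)$ to $(i,j)$. Keeping only paths with exactly $u$ steps gives
$$\sum_{0\le i,j\le u}W(i,j)\,a^ib^j\ge\big(s_0(a+b+ab)\big)^u.$$
The right side grows exponentially in $u$, and the left side has $(u+1)^2$ terms. So some pair satisfies $\rho:=W(n_1,n_2)a^{n_1}b^{n_2}>1$, and necessarily $n_1,n_2\ge1$. Concatenating paths gives
$$K(A,B)\ge s_0W(n_1,n_2)^t=s_0\,\rho^t\,a^{-tn_1}b^{-tn_2}.$$
Thus $K(A,B)^2\ge s_0^2\rho^{2t}K(A,A)K(B,B)$. Since $M$ is linear in $t$, the lemma follows. ∎

Self-kernels are at least $1$, so we also have $K(A,B)^2\ge e^{gM}$.

### A.2 Sliding one list along another

Let $p\ge1$ and $k,\theta\ge0$ be integers. Let $U_1,\dots,U_p$ and $V_1,\dots,V_{p+k+2}$ be non-empty series in $\mathbb Z^d$ whose entries have first coordinate at most $-1$. Assume that $\|V_j\|^2=v$ for all $j$. Put $\Lambda=2v+\theta+1$ and
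$$P=0\,\Lambda\,U_1\,\Lambda\cdots\Lambda\,U_p\,\Lambda\,0,\qquad Q=V_1\,\Lambda\,V_2\,\Lambda\cdots\Lambda\,V_{p+k+2}.\tag{3}$$

Given an alignment of $P$ with $Q$, call $i$ *intact* if there is no mixed cell in the rows of $U_i$ or in the two adjacent separator rows. Each of those two rows then holds a single cell, which is an anchor. Between them, $U_i$ is aligned with one block $V_j$, at a cost that we denote $c_i$.

A *shift* by $s\in\{0,\dots,k\}$ matches the first $0$ with $V_1\Lambda\cdots\Lambda V_{s+1}$, aligns each $U_i$ with $V_{s+1+i}$, and matches the last $0$ with $V_{s+p+2}\Lambda\cdots\Lambda V_{p+k+2}$. The remaining separators are matched one to one. Its cost is $T_0+\sum_ic_i$, where
$$T_0=k\Lambda^2+(k+2)v.$$

> **Lemma 2.** For every alignment $\pi$ of $P$ with $Q$ there is an integer $q\ge0$ such that $\pi$ is a shift if $q=0$, at most $2q$ indices are not intact, and
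> $$\mathrm{cost}(\pi)\ge T_0+\sum_{i\text{ intact}}c_i+(2\theta+2)q.$$

*Proof.* Number the successive pieces of each series in (3), counting separators and the two zeros as pieces. The *level* of a cell is the number of its column's piece minus that of its row's piece. It goes from $0$ to $2k$, changes by at most $1$ per step, and is odd exactly at mixed cells. So there are at least $k$ mixed cells.

Let $x$ of them lie in the first or last row, and let $r$ lie elsewhere. Put $q=r+(x+r-k)\ge r$. Each of the $r$ cells prevents at most two indices from being intact.

Suppose $q=0$. Then $x=k$ and all indices are intact. So the second row holds only the anchor following some $V_{s+1}$, and the last row but one holds only the anchor following $V_{s+p+1}$. The first row contains the $s$ earlier separators of $Q$, and the last row contains the $k-s$ later ones. There is no other mixed cell, so the steps into the second and last rows are diagonal. Thus $\pi$ is a shift, and the inequality is an equality.

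Suppose $q\ge1$. Since $\Lambda\ge2$, the mixed cells cost at least
$$x\Lambda^2+r(\Lambda+1)^2\ge k\Lambda^2+2\Lambda q.$$
The first and last rows together contain at least $x$ whole blocks $V_j$. These cost $xv\ge(k-r)v\ge(k+2-3q)v$. Both sets of cells are disjoint from each other and from the rows of intact blocks. Adding the three contributions and using $2\Lambda-3v\ge2\theta+2$ proves the claim. ∎

### A.3 Encoding a search problem with small entries

Let $1\le p\le N$ and $N\ge2$. Let $u_1,\dots,u_p$ and $v_1,\dots,v_N,v_*$ be series in $\mathbb Z^d$ of length $\ell_0$. Assume that:

- all entries have first coordinate at most $-1$ and norm at most $\rho$, where $\rho\ge2$;
- $v_1,\dots,v_N,v_*$ have the same squared norm and the same sum of first coordinates;
- $\tau_i:=\mathrm{dtw}(u_i,v_*)$ is attained by a unique alignment;
- for all $i,j$, either $\mathrm{dtw}(u_i,v_j)>\tau_i$ or $\mathrm{dtw}(u_i,v_j)=\tau_i-2$.

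In the last case we call $(i,j)$ a *match*. Let $z$ be the number of indices $i$ that belong to a match.

> **Lemma 3.** From these series and the $\tau_i$, one can construct in linear time an integer $T$ and series $P,Q$ in $\mathbb Z^d$, of length $O(N\ell_0)$ and with entries of norm $(\rho\ell_0)^{O(1)}$, with the following property. If $z\le1$ and $\kappa^2\ge C\ell_0\log(N\ell_0)$, for a suitable constant $C$, then for both choices of $f$,
> $$\big|f(\kappa P,\kappa Q)-\kappa^2(T-2z)\big|\le\kappa^2/4.$$

*Proof.* **Inner blocks.** Apply (3) to the one-element list $(u_i)$ and the list $(v_*,v_j,v_*,v_*)$, with $k=1$ and $\theta=\max_i\tau_i$. Call the results $U_i$ and $V_j$, and call the constants $\Lambda'$ and $T_0'$.

By Lemma 2, an alignment that is not a shift costs more than $T_0'+\theta$, so it is not optimal. The two shifts align $u_i$ with $v_j$ and with $v_*$. Put $t_i=T_0'+\tau_i$. For a match, $\mathrm{dtw}(U_i,V_j)=t_i-2$. Otherwise $\mathrm{dtw}(U_i,V_j)=t_i$, and the optimal alignment is unique.

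Translate all the $U_i$ and $V_j$ by $-(\Lambda'+1)e_1$. Costs are unchanged, and all first coordinates are now at most $-1$. By the second assumption, the $V_j$ still have equal norms. All blocks have length at most $\ell=4\ell_0+3$.

**Outer series.** Extend the list $(V_j)$ periodically to length $2N+1$. Apply (3) to $(U_i)$ and this list, with $\theta=\max_it_i$, to obtain $P$, $Q$ and $T_0$. The bounds on lengths and entries follow from the construction. Since $k\ge N-1$, every pair $(U_i,V_j)$ is aligned by some shift. Put $T=T_0+\sum_it_i$.

Assume $z\le1$. Some shift then costs $T-2z$. Given any alignment, call $i$ *regular* if it is intact and $U_i$ is aligned optimally with a block that it does not match. Let $b$ indices be irregular. We account for the terms in Lemma 2 as follows:

- a regular index contributes $t_i$;
- an index that is not intact can be assigned $\theta+1\ge t_i+1$ from the term $(2\theta+2)q$;
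- an intact index aligned with a matching block contributes at least $t_i-2$, and there are at most $z$ of these;
- any other index contributes at least $t_i+1$.

Consequently, $\mathrm{dtw}(P,Q)=T-2z$, and an alignment of cost $T-2z+e$ has $b\le e+1$.

**Counting.** An alignment is determined by the interval of columns it occupies in each row. It suffices to specify:

- the irregular indices;
- the intervals in the first two rows and the last row;
- for each irregular $i$, the intervals in the rows of $U_i$ and in the following separator row.

Indeed, for regular $i$, the preceding anchor determines the block aligned with $U_i$. By uniqueness, it also determines the path up to the next anchor.

Put $\Gamma=|Q|^{2\ell+6}$. At most $\Gamma^{b+1}$ alignments have $b$ irregular indices. Hence at most $\Gamma^{e+3}$ alignments have cost $T-2z+e$.

**Smoothing.** Choose $C$ so that $\kappa^2\ge16\gamma\log\Gamma$. After scaling by $\kappa$, an alignment with excess $e$ has at most $\Gamma^{-16e}$ times the weight of an optimal one. Therefore
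$$0\le\kappa^2(T-2z)-\mathrm{sdtw}(\kappa P,\kappa Q)\le\gamma\log\sum_{e\ge0}\Gamma^{3-15e}\le4\gamma\log\Gamma\le\kappa^2/4,$$
$$0\le\mathrm{sharp}(\kappa P,\kappa Q)-\kappa^2(T-2z)\le\kappa^2\sum_{e\ge1}e\,\Gamma^{3-15e}\le\kappa^2/4.\qquad∎$$

## B Proofs

### B.1 Proof of Proposition 1 (a series need not align with itself)

Take $A$ and $B$ from Lemma 1. Let $X=(AB)^L$ consist of $L$ copies of $AB$, so that $m=LM$. Every cell costs at most $4\sigma^2$.

**All alignments.** Consider the paths that run along the first row to the second block, align each block with the next one, and then run down the last column. They have $M$ cells outside the $2L-1$ block alignments. Since $K(A,B)\le3^M$, for some constant $C$,
$$K(X,X)\ge e^{-4\beta\sigma^2M}K(A,B)^{2L-1}\ge e^{-CM}K(A,B)^{2L}.$$

**Banded alignments.** Let $w$ be an integer with $2w<\min\{|A|,|B|\}$. An alignment in the band meets the diagonal square of each block in a non-empty subpath. This subpath starts and ends on the boundary of the square, within $w$ cells of the two corners. Extend it along the boundary to a self-alignment of the block, adding at most $2w$ cells.

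To recover the original path from these $2L$ alignments, it suffices to specify the number of cells added at each end, and the at most $2w+2$ steps between consecutive squares. Enlarging $C$, we obtain
$$K^w(X,X)\le e^{CL(w+1)}\big(K(A,A)K(B,B)\big)^L.$$

By Lemma 1,
$$K^w(X,X)/K(X,X)\le\exp\big(CL(w+1)+CM-gLM\big).$$
Fix $L\ge4C/g$, and take $w=\lfloor\delta m\rfloor$ with $0<\delta\le g/2$ sufficiently small. Both $|A|$ and $|B|$ are $\Theta(M)$, so the condition on $w$ holds. For large $M$, the ratio is at most $e^{-gm/2}\le e^{-\delta m}$. ∎

### B.2 Proof of Proposition 2 (reduction to self terms)

**Construction.** We use integer constants $\lambda$, $L$ and $C_1$, chosen sufficiently large in this order. The constants $C_2$ and $C_3$ below do not depend on them. All estimates are uniform over $\beta\in J$.

Take the shortest pair $A,B$ from Lemma 1 with $M\ge C_1NR^2$, and put $\Lambda=\lambda\lceil\sqrt M\,\rceil$. Let $(U_0,U_1,U_2,U_3)=(B,P,A,Q)$, extended with period $4$, and define
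$$Z_L=\Lambda\,U_0\,\Lambda\,U_1\,\Lambda\cdots\Lambda\,U_{4L}\,\Lambda .$$
Its length is $\Theta(M)$, and $\|Z_L\|^2=O(M)$. For $\lambda\ge100(1+\sigma)$, all block entries have norm at most $\Lambda/100$. Every mixed cell of $Z_L\times Z_L$ then costs at least $0.98\Lambda^2$.

Number the separators from $0$ to $4L+1$. Write $[i,j]$ for the anchor formed by separators $i$ and $j$, and call $j-i$ its *offset*. The anchors on a self-alignment cut it into *moves*. A move is *clean* if it has no mixed cell, and *dirty* otherwise.

**Normalization.** Put $k_i=K(U_i,U_{i+2})^{1/2}$ and
$$\mu=(k_0k_1k_2k_3)^2=K(A,B)^2K(P,Q)^2.$$
We have $K(P,Q)\ge e^{-8\beta NR^2}$ and $K(A,B)\ge1$. Together with (2), this gives $|\log k_i|\le C_2M$.

Divide the weight of a move from $[i,j]$ to $[i+u,j+v]$ by $k_i\cdots k_{i+u-1}\,k_j\cdots k_{j+v-1}$. From now on, weights are normalized in this way. The total weight of all self-alignments of $Z_L$ becomes
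$$\widehat K_L=\frac{K(Z_L,Z_L)}{\mu^Lk_0^2}.$$

**Clean moves.** The clean moves from $[i,j]$ end at $[i+1,j+1]$. Their total weight is
$$\omega(i,j)=\frac{K(U_i,U_j)}{k_ik_j}\le e^{C_2M},$$
after enlarging $C_2$. Call them *good* if $j-i\equiv2\pmod4$, and *bad* otherwise. For good moves, $\omega(i,j)=1$.

We claim that four consecutive bad moves have total weight at most $e^{-gM/2}$. If the offset is divisible by $4$, their weight is
$$\frac{K(A,A)K(B,B)K(P,P)K(Q,Q)}{\mu}\le e^{-gM}\,3^{4N}e^{16\beta NR^2}.$$
If it is odd, apply (2) with $b=e^{-g/16}$ for the long block and $a=(1-b)/(1+b)$ for the short one. Their weight is
$$\frac{K(B,P)K(P,A)K(A,Q)K(Q,B)}{\mu}\le a^{-4N}e^{gM/4}\,e^{-gM}e^{16\beta NR^2}.$$
Both bounds are at most $e^{-gM/2}$ when $C_1$ is large. Hence a stretch of $h$ consecutive bad moves has total weight at most $e^{3C_2M-gM(h-3)/8}$.

**Dirty moves.** Consider a move from $[i,j]$ to $[i+u,j+v]$ with $r\ge1$ mixed cells. If $u=0$ or $v=0$, then $u+v=1$. Otherwise, each intermediate separator row and column contains its own mixed cell, so $r\ge u+v-2$. In both cases,
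$$u+v\le3r,\qquad|u-v|\le r.\tag{4}$$
Such a move has at most $3r(M+1)$ steps, and its normalizing factor is at least $e^{-3rC_2M}$. The moves from a given anchor with exactly $r$ mixed cells therefore have total weight at most $e^{O(rM)-0.98\beta\Lambda^2r}$, with an implied constant independent of $\lambda$, $L$ and $C_1$.

**Whole alignments.** An alignment of $Z_L$ or $Z_{L+1}$ with $r$ mixed cells consists of at most $r$ dirty moves and at most $r+1$ stretches of clean moves. There are at most $(8L+12)^{r+1}\le e^{M(r+1)}$ ways to choose the lengths of the stretches and the number of mixed cells in each dirty move.

So, for a suitable $C_3$, the alignments with exactly $r$ mixed cells and at least $h$ bad moves have total weight at most
$$\exp\big((r+1)C_3M-0.98\beta\Lambda^2r-ghM/8\big).\tag{5}$$

For a lower bound, consider the following alignments of $Z_L$.

1. Move from $[0,0]$ to $[1,3]$, matching $B$ with $B\Lambda P\Lambda A$ at cost $2\Lambda^2+\|P\|^2+\|A\|^2$.
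2. Make good moves up to $[4L-2,4L]$.
3. Move to $[4L+1,4L+1]$, matching $A\Lambda Q\Lambda B$ with $B$ at cost $2\Lambda^2+\|A\|^2+\|Q\|^2$.

The same construction applies to $Z_{L+1}$. After enlarging $C_3$,
$$\widehat K_L,\ \widehat K_{L+1}\ge\exp(-4\beta\Lambda^2-C_3M).\tag{6}$$

**Negligible alignments.** For large $\lambda$, (5) with $h=0$ shows that alignments with $r\ge5$ have total weight at most $2e^{6C_3M-4.9\beta\Lambda^2}$. Since $\Lambda^2\ge\lambda^2M$, this is at most $e^{-M}$ times the bound in (6), again for large $\lambda$.

Next consider alignments with $r\le4$ and at most four good moves. By (4), their dirty moves advance the row index by at most $12$ separators. They therefore have at least $4L-15$ bad moves. By (5), their total weight is at most $5e^{5C_3M-g(4L-15)M/8}$. Since $\Lambda^2\le4\lambda^2M$, this is also at most $e^{-M}$ times the bound in (6), once $L$ is large.

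**Dominant alignments.** Suppose an alignment has at most four mixed cells and at least one good move. Its offset starts and ends at $0$. By (4), it has at least two mixed cells before its first good move and at least two after its last one. Its good moves are therefore consecutive.

Group such alignments according to their anchors and their dirty moves, summing over the interiors of the clean moves. Insert four more good moves into the good stretch, and translate the rest of the path by $[4,4]$. By periodicity, this is a bijection between:

- the groups for $Z_L$ with at most four mixed cells and at least one good move;
- the groups for $Z_{L+1}$ with at most four mixed cells and at least five good moves.

It preserves weights, because $\omega=1$ on good moves. All remaining alignments were shown to be negligible. Hence $\widehat K_{L+1}/\widehat K_L=1+O(e^{-M})$. Equivalently, uniformly on $J$,
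$$\Phi(\beta):=\log\frac{K(Z_{L+1},Z_{L+1})}{K(Z_L,Z_L)\,K(A,B)^2K(P,Q)^2}=O(e^{-M}).$$

**Both losses.** The second derivative of $\log K$ in $\beta$ is the variance of the cost. All alignments involved cost $O(M^2)$, so $\Phi''=O(M^4)$. Taylor's formula with step $e^{-M/2}$ gives $\Phi'(1/\gamma)=O(M^4e^{-M/2})$. Thus, for both choices of $f$,
$$f(Z_{L+1},Z_{L+1})-f(Z_L,Z_L)=2f(A,B)+2f(P,Q)+O(M^4e^{-M/2}).$$

Put $X_1=Z_{L+1}$ and $X_2=Z_L$. Let $X_3$ and $X_4$ be the same two series with $P$ and $Q$ replaced by $\mathbf 0$, keeping $A$, $B$ and $\Lambda$. Subtracting the two resulting identities removes $f(A,B)$, and $f(\mathbf 0,\mathbf 0)=0$. The implied constants do not depend on $C_1$, so the error is at most $e^{-N}$ when $C_1$ is large. ∎

### B.3 Proof of Proposition 3 (quadratic time is necessary)

**The gradient.** Costs are homogeneous of degree two. Differentiating $\mathrm{sdtw}(tX,tX)$ at $t=1$ therefore gives $2\,\mathrm{sharp}(X,X)$. By (1),
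$$\langle X,\nabla_XD(X,\mathbf 0)\rangle=2S(X,\mathbf 0).$$
When $\|X\|^2=O(m)$, an algorithm for item 3 yields $S(X,\mathbf 0)$ within error $O(m^\alpha)$. By (1) again, it suffices to rule out an algorithm that approximates $f(X,X)$ within $O(m^\alpha)$ in time $O(m^{2-2\alpha-\varepsilon})$ on series of bounded mean square. Suppose one exists.

**Encoding vectors.** Consider an Orthogonal Vectors instance in dimension $\nu=\lceil c\log N\rceil$.

- For $\xi$ in the first list, form $(2\xi,1)$. Replace each coordinate $x$ by $(x,0,0,0)$, and call the result $\xi'$.
- For $\zeta$ in the second list, form $(\zeta,0)$. Replace each coordinate $y$ by $(y,1-y,1-y,y)$, and call the result $\zeta'$.
- Apply the second replacement to $(0,\dots,0,1)$ to obtain a dummy $\zeta_*'$.

These vectors have length $\ell_0=4(\nu+1)$. With $H=3\ell_0+3$, define the scalar series
$$u(\xi)_t=-Ht+\xi'_t,\qquad v(\zeta)_t=-Ht-\zeta'_t\qquad(1\le t\le\ell_0),$$
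and define $v_*$ from $\zeta_*'$ in the same way.

The sums $\sum_t\zeta'_t=\sum_t(\zeta'_t)^2$ and $\sum_tt\,\zeta'_t$ are the same for all $\zeta$ and for the dummy. So all the $v$ series have the same sum and the same squared norm.

The diagonal alignment costs at most $9\ell_0$, while an off-diagonal cell costs at least $(H-3)^2>9\ell_0$. The diagonal is therefore uniquely optimal, and
$$\mathrm{dtw}(u(\xi),v(\zeta))=\|\xi'\|^2+2(\nu+1)+4\langle\xi,\zeta\rangle,$$
$$\mathrm{dtw}(u(\xi),v_*)=\|\xi'\|^2+2(\nu+1)+2.$$
The assumptions of Lemma 3 hold with $\rho=O(\nu^2)$, and the matches are exactly the orthogonal pairs.

**Distinguishing $z=0$ from $z=1$.** Apply Lemma 3, and then apply Proposition 2 to $\kappa P$ and $\kappa Q$, for an integer $\kappa$. The four resulting series have bounded mean square and length at most
$$m=\kappa^2N\log^{O(1)}N.$$
Running the supposed algorithm on them gives $f(\kappa P,\kappa Q)$ within $O(m^\alpha)$.

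Take $\kappa^2$ of order $N^{\alpha/(1-\alpha)}$ times a sufficiently large power of $\log N$. Then Lemma 3 applies, and the error is below $\kappa^2/2$. Comparing the estimate with $\kappa^2(T-1)$ distinguishes $z=0$ from $z=1$. Taking medians of $O(\log N)$ runs makes the failure probability at most $1/N$.

Now $m=N^{1/(1-\alpha)}\log^{O(1)}N$, and all entries have $O(\log m)$ bits. Including the construction, the test takes time
$$\big(N^{1/(1-\alpha)}+N^{2-\varepsilon/(1-\alpha)}\big)\log^{O(1)}N.$$
Since $\alpha<1/2$, this is $O(N^{2-\varepsilon'})$ for some $\varepsilon'>0$ that does not depend on $c$.

**Isolating a solution.** We subsample in the manner of Valiant and Vazirani (1986). For each $h=1,\dots,\lceil\log_2N\rceil+1$, keep each vector of the first list independently with probability $2^{-h}$. Run the test if the sample is non-empty. Repeat this a large constant number of times, and accept if any test reports $z=1$.

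If there is no orthogonal pair, every sample has $z=0$. Otherwise, let $z_0\ge1$ vectors of the first list have an orthogonal partner. For some $h$, the number $y=z_02^{-h}$ lies in $(1/4,1/2]$. That sample has $z=1$ with probability at least $y(1-y)\ge3/16$. The procedure thus solves Orthogonal Vectors with bounded error in time $O(N^{2-\varepsilon'}\log N)$ for every $c$, contradicting OVH. ∎

### B.4 Proof of Proposition 4 (cost queries)

Let $e_1,\varphi_0,\varphi_1,\dots,\varphi_N,\psi_1,\dots,\psi_N$ be the standard basis of $\mathbb R^{2N+2}$. The *null instance* consists of the one-point series
$$u_i=-e_1+\varphi_0+2\varphi_i,\qquad v_j=-e_1+\psi_j,\qquad v_*=-e_1+\varphi_0\qquad(1\le i,j\le N).$$
The *planted instance* $(i,j)$ replaces $\psi_j$ by $\varphi_i$ in $v_j$.

We have $\|u_i-v_*\|^2=4$. The cost $\|u_i-v_j\|^2$ is $2$ for the planted pair and $6$ for every other pair. Lemma 3 therefore applies with $\ell_0=1$ and $\rho=3$. It has $z=0$ in the null instance and $z=1$ in each planted instance, with the same $T$.

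Take $\kappa^2=\Theta(\log N)$ sufficiently large, and apply Proposition 2. The four series have length $O(N\log N)$, so we can choose $N=\Theta(m/\log m)$ to make their lengths at most $m$. By (1), a constant number of runs of the algorithm on them determines $z$ with probability at least $2/3$.

Every entry of these series either lies on the first axis or is a copy of some $u_i$, $v_j$ or $v_*$, under a common translation along that axis and a common scaling. Planting $(i,j)$ changes no norm. It changes only the costs between a copy of $u_i$ and a copy of $v_j$. These sets of costs are disjoint for distinct pairs $(i,j)$.

Run the test on the null instance and on the planted instance $(i,j)$ with the same random choices. The two runs agree until a cost in the corresponding set is queried. Their acceptance probabilities differ by at least $1/3$, so the run on the null instance queries that set with probability at least $1/3$. Summing over all pairs, it makes at least $N^2/3$ queries in expectation. Hence the algorithm needs $\Omega(N^2)=\Omega(m^2/\log^2m)$ queries. ∎
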